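\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{appendix}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\title{Sharp Confidence Radii for Wasserstein Robust Market Making\\ with Discrete Order Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far the radius selection theorem of Fang and Israel for entropy-regularized robust market making extends beyond a quadratic inventory penalty. We assume $p$-Wasserstein balls with $p>1$, a convex non-affine penalty growing at most like $|x|^p$, bounded spreads whose widest value attracts no orders, and $n$ independent samples of order flows with $k\ge 2$ atoms. Let $m$ be the degree of the penalty, with $m=\infty$ if it is not a polynomial. The smallest radius whose confidence region contains the optimal policy has exact order $n^{-1/2}$ if $m\le k$, $n^{-1/4}$ if $k<m<2k$, and $n^{-1/(2p)}$ if $m\ge 2k$, and we identify the constants. Only quadratic penalties therefore keep the parametric rate for every $k$. Recentering the balls restores that rate in the middle regime, while in the last regime no data-driven center improves the order uniformly over the weights of the atoms. For strictly convex penalties, the two slow regimes raise the regret of the robust policy to $n^{-1/2}$ and $n^{-1/p}$.
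\end{abstract}

\section{Introduction}

A market maker posts a price to buy and a price to sell, earns the difference when both are hit, and carries inventory when only one is. Wider quotes earn more per trade and attract fewer trades. The best compromise depends on the law of the incoming orders, which has to be estimated, and on the cost that the firm assigns to inventory.

The control formulation of this problem goes back to \cite{ho} and \cite{as}, where the law of the orders is known. Ambiguity about that law is modeled by relative entropy in \cite{cdj} and by Sinkhorn balls in \cite{cnstz}. Fang and Israel \cite{fi} place a Wasserstein ball around each of the two empirical order-flow laws, and let the market maker randomize her quotes under an entropy bonus. They choose the smallest radius for which, with a prescribed probability, the true optimal policy is optimal for some pair of laws in the balls. For a quadratic inventory penalty, their Theorem 2 states that a radius of order $n^{-1/2}$ suffices (see Section~\ref{sec:model} for the normalization).

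This rule comes from the robust Wasserstein profile of Blanchet, Kang and Murthy \cite{bkm}, which is developed in \cite{bms,bcz} and expanded to higher order in \cite{lbgn}. The limit theorem of \cite{bkm} treats finitely many estimating equations, and assumes that no nontrivial combination of their gradients vanishes on the support of the data. Both conditions can fail for a randomizing market maker. Her policy is a Gibbs density, which records the expected reward of every quote, so reproducing it can take many equations. Order counts over a short period, however, take few values. A separate line of work chooses the radius to certify the out-of-sample value \cite{gao,wlm}. Our lower bounds do not apply to that goal.

We compute the optimal radius for every convex non-affine penalty that grows no faster than the transport cost, when each flow has $k$ atoms and the widest quote attracts no orders. There are three regimes, according to the degree $m$ of the penalty. If $m\le k$, the sampling error can be undone by moving the atoms, at a cost of $n^{-1/2}$. If $k<m<2k$, the atoms must be split, at a cost of $n^{-1/4}$ whatever the Wasserstein order $p$. If $m\ge2k$, mass must travel from one atom to another, at a cost of $n^{-1/(2p)}$. Thus the rate of \cite{fi} cannot be improved, and as a statement about all finitely supported flows it extends to no non-quadratic penalty in this class. We also determine when a different center helps, and what the larger radii cost in performance.

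The first regime is that of \cite{bkm}. In the third, once the balls are shown to contain the true laws, the limit is that of the empirical Wasserstein distance on a finite set, due to Sommerfeld and Munk \cite{sm}. It is classical that $2k$ moments determine a law with $k$ atoms \cite{ks}, and the exponent $1/4$ produced by a split atom is familiar from overfitted mixture models \cite{chen,hk}. To our knowledge, the middle regime of the Wasserstein profile, with its two thresholds and its limit law, is new, as are the lower bounds for stochastic policies.

\section{Model Setup}\label{sec:model}

We use the one-period model of \cite{fi}, with a general penalty and a general Wasserstein order $p\in(1,\infty)$. The notation is as follows.
\begin{itemize}
\item $S>0$ is the mid-price and $Q\in\R$ is the inventory. The pair $(S,Q)$ is the state.
\item $\beps=(\eps^+,\eps^-)\in\mathcal E=[0,\bar\eps]^2$ are the ask and bid spreads.
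\item $\Delta N^\pm=f^\pm(\eps^\pm)+h^\pm(\eps^\pm)\xi^\pm$ are the order flows, where the standardized flows $\xi^+,\xi^-$ are independent.
\item $\psi$ is the inventory penalty, and $\gamma>0$ is the weight of the entropy.
\end{itemize}
For a pair $P=(P^+,P^-)$ of laws of $\xi^\pm$ with finite $p$-th moments, the expected reward of a quote is
\[
F_P(\beps)=\E^{P^+\otimes P^-}\Big[(S+\eps^+)\Delta N^+-(S-\eps^-)\Delta N^--\psi\big(Q+\Delta N^+-\Delta N^-\big)\Big].
\]
A stochastic policy assigns to each state a density $\pi$ on $\mathcal E$, and its value at that state is $J(\pi,P)=\int\pi F_P-\gamma\int\pi\log\pi$. The optimal policy is the Gibbs density
\begin{equation}\label{gibbs}
\pi_P=\frac{e^{F_P/\gamma}}{\int_{\mathcal E}e^{F_P/\gamma}},
\qquad\text{and}\qquad
J(\pi_P,P)-J(\pi,P)=\gamma\,\KL(\pi\,\|\,\pi_P).
\end{equation}
The following assumptions are in force unless stated otherwise.

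\begin{itemize}
\item \textbf{Assumption 1 (Order Arrivals):} The functions $f^\pm,h^\pm$ are known and continuous, $h^\pm>0$ on $[0,\bar\eps)$, and $f^\pm(\bar\eps)=h^\pm(\bar\eps)=0$.
\item \textbf{Assumption 2 (Inventory Penalty):} The function $\psi:\R\to\R$ is convex and not affine, and $|\psi(x)|\le C(1+|x|^p)$. If $\psi$ is a polynomial, $m$ denotes its degree, so that $m$ is even and $2\le m\le p$. Otherwise $m=\infty$.
\item \textbf{Assumption 3 (Empirical Data):} Each of the true laws $\mu=(\mu^+,\mu^-)$ is supported on exactly $k$ points, where $2\le k<\infty$. We observe $n$ independent draws from $\mu^+\otimes\mu^-$, with empirical marginals $\widehat\mu_n=(\widehat\mu_n^+,\widehat\mu_n^-)$.
\end{itemize}

Assumption 1 holds, for example, for a linear demand curve $f(\eps)=\bar\eps-\eps$ with the Poisson scaling $h=\sqrt f$. It is more specific than the setting of \cite{fi}, where all positive spreads are allowed. Once wide quotes receive no orders, a bound on the spreads is needed for \eqref{gibbs} to be integrable. Assumption 3 describes standardized order counts that are capped by the quoted size.

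For a level $\chi\in(0,1)$, the uncertainty set, the confidence region and the optimal radius are
\begin{gather*}
\mathcal U_r=\big\{P: W_p(P^\pm,\widehat\mu_n^\pm)\le r\big\},\qquad
\Lambda_r=\{\pi_P:P\in\mathcal U_r\},\\
r_n(\chi)=\inf\big\{r\ge0:\Prob(\pi_\mu\in\Lambda_r)\ge1-\chi\big\}.
\end{gather*}
Here two policies are equal if they agree at every state. Theorem~\ref{thm:state} treats a single state.

The case studied in \cite{fi} is $p=2$ and $\psi(x)=\eta x^2$. The parameter $\delta$ of that paper is introduced as a bound on $W_2$, but its computations use it as a bound on $W_2^2$. We follow the computations, so that $\delta=r^2$ and the rate $\delta=O(1/n)$ reads $r=O(n^{-1/2})$.

\section{Main Results}

We distinguish three cases, and attach an exponent $s$ to each:
\[
\text{Case I: } m\le k,\ s=1;\qquad
\text{Case II: } k<m<2k,\ s=2;\qquad
\text{Case III: } m\ge 2k,\ s=p.
\]
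To describe the constants, consider one side of the book and drop the sign $\pm$. Let $a_1<\dots<a_k$ be the atoms and $w_i>0$ their weights. Put $H=\{z\in\R^k:\sum_i z_i=0\}$ and $\|x\|_q=(\sum_i w_i|x_i|^q)^{1/q}$. For $z\in H$, consider the linear system in $\alpha,\beta\in\R^k$
\begin{equation}\label{system}
\sum_{i=1}^k\Big[z_i\,g(a_i)+w_i\alpha_i\,g'(a_i)+\tfrac12 w_i\beta_i\,g''(a_i)\Big]=0
\quad\text{for all polynomials $g$ of degree at most $m$,}
\end{equation}
and define
\[
\Gamma(z)=
\begin{cases}
\min\{\|\alpha\|_p:\ (\alpha,0)\text{ solves }\eqref{system}\}&\text{in Case I},\\[2pt]
\min\{\|\beta\|_{p/2}:\ (\alpha,\beta)\text{ solves }\eqref{system},\ \beta\ge0\}&\text{in Case II},\\[2pt]
\sum_{i=1}^{k-1}(a_{i+1}-a_i)^p\,|z_1+\dots+z_i|&\text{in Case III}.
\end{cases}
\]
Let $Z$ be a centered Gaussian vector with covariance $\mathrm{diag}(w)-ww^{\mathsf T}$. The two sides give functions $\Gamma^\pm$ and independent vectors $Z^\pm$.

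\begin{theorem}\label{thm:main}
Under Assumptions 1--3, for every $\chi\in(0,1)$,
\[
\lim_{n\to\infty} n^{1/(2s)}\,r_n(\chi)=c(\chi)^{1/s},
\]
where $c(\chi)\in(0,\infty)$ is the $(1-\chi)$-quantile of $\max\{\Gamma^+(Z^+),\Gamma^-(Z^-)\}$. In particular, $r_n(\chi)=O(n^{-1/2})$ holds for all $k$ and all $\mu$ as in Assumption 3 if and only if $\psi$ is a quadratic polynomial.
\end{theorem}

The proof is in Appendix~\ref{app:main}. We give one example of each case.
\begin{itemize}
\item If $m=p=2$ and the flow has mean zero and variance $\sigma^2$, then $\Gamma(z)^2=(\sum z_ia_i)^2+(\sum z_ia_i^2)^2/(4\sigma^2)$. The order $\delta\asymp1/n$ of \cite{fi} is exact.
\item If $m=p=4$ and the flow takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, the radius has order $n^{-1/4}$. Eliminating $\alpha$ reduces \eqref{system} to $\beta_2-\beta_1-\beta_3=z_2$. Hence $\Gamma(Z)$ has the law of $\max\{2G,-G\}/(4\sqrt2)$, with $G$ standard normal.
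\item If $p=2$ and $\psi(x)=\eta x^2+\theta|x|$, then any proportional liquidation cost $\theta>0$ changes $\delta\asymp 1/n$ into $\delta\asymp n^{-1/2}$.
\end{itemize}
For non-polynomial penalties, the order $n^{-1/(2p)}$ also holds for Poisson flows; see Remark~\ref{rem:poisson}.

One might hope to escape these lower bounds by asking for less: approximate coverage, and only at the current state. Put $M=\min\{m,2k\}$. When $\psi\in C^\infty(\R)$, call a state \emph{regular} if
\[
\psi'(Q)\notin\{S-\bar\eps,\,S+\bar\eps\}\qquad\text{and}\qquad\psi^{(j)}(Q)\ne0\quad\text{for }2\le j\le M .
\]
If $\psi$ is real analytic, this excludes a discrete set of inventories, and at most two prices for each remaining inventory.

\begin{theorem}\label{thm:state}
Under Assumptions 1--3, suppose that $\psi\in C^\infty(\R)$, fix a regular state, and let $0\le\tau_n=o(n^{-1/2})$. Let $r_n'(\chi)$ be the infimum of the radii $r$ such that, with probability at least $1-\chi$, some $P\in\mathcal U_r$ satisfies
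\begin{equation}\label{approx}
\sup_{\mathcal E}|\log\pi_P-\log\pi_\mu|\le\tau_n\quad\text{at that state.}
\end{equation}
Then $r_n'(\chi)\asymp n^{-1/(2s)}$ for every $\chi\in(0,1)$.
\end{theorem}

The proof is in Appendix~\ref{app:state}. The condition on $\tau_n$ cannot be weakened to $O(n^{-1/2})$, since $P=\widehat\mu_n$ already has an error of order $O_{\Prob}(n^{-1/2})$.

A large radius also has a cost. Fix a state, and let $\widehat\pi_r$ be the robust policy, which maximizes $\inf_{P\in\mathcal U_r}J(\pi,P)$. Its regret is $\Reg(r)=J(\pi_\mu,\mu)-J(\widehat\pi_r,\mu)$.

\begin{theorem}\label{thm:regret}
Under Assumptions 1--3, suppose that $\psi$ is strictly convex, and let $r_n\asymp n^{-1/(2s)}$ be deterministic radii, such as those of Theorem~\ref{thm:main} or~\ref{thm:state}. In Cases II and III there are constants $0<c<C$ such that
\[
\Prob\big(c\,n^{-1/s}\le\Reg(r_n)\le C\,n^{-1/s}\big)\to1 .
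\]
In Case I, $\Reg(r_n)=O_{\Prob}(1/n)$. In all cases, $\Reg(0)=O_{\Prob}(1/n)$.
\end{theorem}

The proof is in Appendix~\ref{app:regret}. Outside Case I, the calibrated robust policy is therefore worse than the plug-in policy by a power of $n$.

\section{Choosing the Optimal Center}

So far the balls have been centered at the empirical laws. We now allow any \emph{centering rule}, meaning any map from the data to a pair of laws with finite $p$-th moments. Smoothed and parametric estimators are examples. To exclude a rule that simply guesses $\mu$, coverage must hold over a family of laws.

Fix the atoms of both sides and a number $0<\kappa<1/k$. Let $\mathcal M$ be the family of pairs on these atoms whose weights are all at least $\kappa$. Let $r_n^{\min}(\chi)$ be the infimum of the radii $r$ for which some centering rule gives $\Prob_\mu(\pi_\mu\in\Lambda_r)\ge1-\chi$ for every $\mu\in\mathcal M$. The rule may depend on $n$, on $\mathcal M$ and on the model.

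\begin{theorem}\label{thm:center}
Under Assumptions 1--3, for every $\chi\in(0,1)$,
\[
r_n^{\min}(\chi)\asymp
\begin{cases}
n^{-1/2}&\text{if }m<2k,\\
n^{-1/(2p)}&\text{if }m\ge2k .
\end{cases}
\]
If $k\ge3$, the same holds for the subfamily of $\mathcal M$ with mean-zero flows, provided that it has a member whose weights all exceed $\kappa$.
\end{theorem}

The proof is in Appendix~\ref{app:center}. The last sentence covers the normalization of \cite{fi}. It needs $k\ge3$ because two atoms and a known mean determine the weights. In Case II, a good center is obtained by splitting each atom in two while keeping the first $m$ empirical moments. In Case III the obstruction is information-theoretic.

\clearpage
\begin{appendices}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first translate coverage into a moment problem, and then compute the transport cost of solving it. The two sides are treated alike, so we usually work with the ask side and omit its sign. For a weight vector $v$, write $\mu_v=\sum_i v_i\delta_{a_i}$. Let
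\[
\omega(y)=\prod_{i=1}^k(y-a_i),\qquad \Omega(y)=\int_0^y\omega(x)\,dx .
\]
Since $\omega$ has no zero in $(a_1,a_2)$, we have $\Omega(a_1)\ne\Omega(a_2)$.

\subsection{Step 1: Reformulation as a Moment Problem}

For $\eps\in[0,\bar\eps]$, abbreviate $f=f^+(\eps)$ and $h=h^+(\eps)$, and put
\[
\phi_\eps(y)=(S+\eps)(f+hy)-\psi(Q+f+hy)+\psi(Q).
\]
Assumption 1 and \eqref{gibbs} give
\begin{equation}\label{readout}
\gamma\log\frac{\pi_P(\eps,\bar\eps)}{\pi_P(\bar\eps,\bar\eps)}=\int\phi_\eps\,dP^+ .
\end{equation}
On the bid side, the corresponding function is $-(S-\eps)(f+hy)-\psi(Q-f-hy)+\psi(Q)$.

\begin{lemma}\label{lem:taylor}
Fix a regular state. Let $T$ be a finite linear combination of point evaluations of a function and its derivatives. If $m<\infty$, $T$ may instead be any linear functional on the polynomials of degree at most $m$. If $T1=0$ and $T\phi_\eps=0$ for all $\eps$, then $Ty^j=0$ for all $j\le M$.
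\end{lemma}

\begin{proof}
Otherwise, let $j\in\{1,\dots,M\}$ be the first index with $Ty^j\neq0$. Taylor's formula gives
\[
\phi_\eps(y)=\sum_{l\le j}c_l(\eps)h^ly^l+O(h^{j+1}).
\]
The bound on the remainder holds on compact sets for each derivative in $y$, and coefficientwise if $m<\infty$. Here $c_1(\eps)=S+\eps-\psi'(Q+f)$, and $c_l(\eps)=-\psi^{(l)}(Q+f)/l!$ for $l\ge2$. Apply $T$, divide by $h^j$, and let $\eps\uparrow\bar\eps$. We obtain $c_j(\bar\eps)\,Ty^j=0$, whereas $c_j(\bar\eps)\ne0$ by regularity.
\end{proof}

The next lemma is a weighted form of a classical theorem of Wiener. We include a proof that follows Newman's argument \cite{newman}. For a finite measure $\nu$, let $\widehat\nu(t)=\int e^{ity}d\nu(y)$, let $\|\nu\|$ be its total variation, and let $\|\nu\|_*=\int(1+|y|)^p\,d|\nu|$. The last norm is submultiplicative under convolution.

\begin{lemma}\label{lem:wiener}
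Let $\nu$ be a signed measure with $\|\nu\|_*<\infty$ and $\int\psi(x+y)\,d\nu(y)=0$ for all $x$. Then $\widehat\nu$ vanishes on the support of the distributional Fourier transform of $\psi$.
\end{lemma}

\begin{proof}
Suppose $\widehat\nu(t_0)\neq0$, and put $c=|\widehat\nu(t_0)|/2$. Write $\nu=\nu_1+\nu_2$, where $\nu_1$ is the restriction of $\nu$ to an interval so large that $\|\nu_2\|<c/2$. Then $\widehat\nu_1$ is smooth, and $|\widehat\nu_1|\ge c$ on a neighborhood of $t_0$. Choose a Schwartz function $\rho$ such that $\widehat\rho$ has compact support in this neighborhood and $\widehat\rho(t_0)\ne0$.

Define Schwartz functions $\rho_j$ by $\widehat\rho_j=\widehat\rho/\widehat\nu_1^{\,j+1}$. Each derivative of $\widehat\rho_j$ of fixed order is bounded by $c^{-j}$ times a polynomial in $j$. The same is therefore true of $\|\rho_j\|_*$. From $(1+|y_1+\dots+y_j|)^p\le j^{p-1}\sum_l(1+|y_l|)^p$ we also get
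\[
\|\nu_2^{*j}\|_*\le j^p\,\|\nu_2\|_*\,\|\nu_2\|^{j-1}\qquad(j\ge1).
\]
Hence $\zeta=\sum_{j\ge0}(-1)^j\rho_j*\nu_2^{*j}$ converges in $\|\cdot\|_*$, and summing the geometric series of transforms gives $\zeta*\nu=\rho$. By Fubini's theorem, $\int\psi(x+y)\rho(y)\,dy=0$ for all $x$. The support of the transform of $\psi$ is symmetric because $\psi$ is real, and we conclude that it does not contain $t_0$.
\end{proof}

\begin{proposition}\label{prop:ident}
We have $\pi_P=\pi_\mu$ if and only if $P^\pm$ has the same first $M$ moments as $\mu^\pm$ on both sides. In Case III, this is equivalent to $P=\mu$.
\end{proposition}

\begin{proof}
Suppose $\pi_P=\pi_\mu$. By \eqref{readout}, $\int\phi_\eps\,d(P^+-\mu^+)=0$ for every $\eps$ and every state. If $m<\infty$, a regular state exists, and Lemma~\ref{lem:taylor} gives the equality of the moments.

Let $m=\infty$. Varying $S$ shows that the means agree. Varying $Q$ and $\eps$ then gives
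\[
\int\psi(x+hy)\,d(P^+-\mu^+)(y)=0\qquad\text{for all }x\in\R,\ 0\le h\le\max h^+ .
\]
Since $\psi$ is not a polynomial, the support of its Fourier transform contains some $t_0\ne0$. By Lemma~\ref{lem:wiener}, the characteristic functions of $P^+$ and $\mu^+$ agree at $ht_0$ for all these $h$. By conjugation they agree on a neighborhood of $0$. So the characteristic function of $P^+$ is smooth near $0$, and all moments of $P^+$ exist and equal those of $\mu^+$.

Conversely, suppose that the first $M$ moments agree. If $M=m$, then $F_P=F_\mu$ by independence. If $M=2k$, then $\int\omega^2\,dP^+=0$, so $P^+$ is carried by the atoms of $\mu^+$. Its weights are determined by its first $k-1$ moments, and so $P=\mu$.
\end{proof}

\subsection{Step 2: Moving and Splitting the Atoms}

For $\alpha\in\R^k$ and $\beta\ge0$, define
\[
P_{v,\alpha,\beta}=\sum_{i=1}^k\frac{v_i}{2}\Big(\delta_{a_i+\alpha_i+\sqrt{\beta_i}}+\delta_{a_i+\alpha_i-\sqrt{\beta_i}}\Big).
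\]
Splitting can only add variance at each atom, so it is not obvious that it can correct an error of either sign. The next proposition shows that it can whenever $m<2k$. We write $\beta>0$ when all coordinates are positive.

\begin{proposition}\label{prop:split}
Let $m<2k$ and $z\in H$.
\begin{itemize}
\item[(a)] The system \eqref{system} has a solution with $\beta>0$. If $m\le k$, it also has a solution with $\beta=0$.
\item[(b)] Let $(\alpha,\beta)$ be a solution with $\beta>0$, and let $z_t\to z$ in $H$ as $t\downarrow0$. Then there are $(\alpha_t,\beta_t)\to(\alpha,\beta)$ such that, for small $t$, the law $P_{w+tz_t,\,t\alpha_t,\,t\beta_t}$ has the same first $m$ moments as $\mu_w$. If $m\le k$, the same holds for a solution with $\beta=0$, and with $\beta_t=0$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\Phi(v,\alpha,\beta)\in\R^m$ be the vector of the first $m$ moments of $P_{v,\alpha,\beta}$. Odd powers of $\sqrt{\beta_i}$ cancel, so $\Phi$ is a polynomial map. Its derivative at $(w,0,0)$ in the direction $(z,\alpha,\beta)$ is the left side of \eqref{system} for $g=y,\dots,y^m$. Let $A$ be its partial derivative in $(\alpha,\beta)$.

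The map $A$ is onto. Indeed, a vector orthogonal to its range is the coefficient vector of a polynomial $g$ of degree at most $m$, with $g(0)=0$ and $g'(a_i)=g''(a_i)=0$ for all $i$. Then $g'$ has $2k$ zeros counted with multiplicity, so $g=0$. If $m\le k$, the conditions $g'(a_i)=0$ already force $g=0$, so $\alpha\mapsto A(\alpha,0)$ is onto.

If $\deg g\le m\le2k-1$, then $g'/\omega^2=O(|y|^{-2})$ at infinity, and its residues sum to zero. With $\omega_i(y)=\omega(y)/(y-a_i)$, this says
\begin{equation}\label{residue}
\sum_{i=1}^k\left[\frac{g''(a_i)}{\omega_i(a_i)^2}-\frac{2\,\omega_i'(a_i)\,g'(a_i)}{\omega_i(a_i)^3}\right]=0 .
\end{equation}
Thus the kernel of $A$ contains a vector $(\alpha^0,\beta^0)$ with $\beta_i^0=2/(w_i\,\omega_i(a_i)^2)>0$. Adding a large multiple of it to any solution makes $\beta>0$. This proves (a).

For (b), the system \eqref{system} gives $\Phi(w+tz_t,t\alpha,t\beta)=\Phi(w,0,0)+o(t)$. Let $B$ be a linear right inverse of $A$. For small $t$ and $u$, the derivative of the map
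\[
u\mapsto\Phi\big(w+tz_t,\,t(\alpha,\beta)+Bu\big)
\]
is within $1/2$ of the identity. By the contraction principle, this map takes the value $\Phi(w,0,0)$ at some $u_t=o(t)$. Put $(\alpha_t,\beta_t)=(\alpha,\beta)+Bu_t/t$. Then $\beta_t>0$ for small $t$. If $m\le k$ and $\beta=0$, choose $B$ with zero $\beta$-component.
\end{proof}

\subsection{Step 3: Cost of Matching the Moments}

Let $D(v)$ be the infimum of $W_p(P,\mu_v)$ over the laws $P$ with the same first $M$ moments as $\mu_w$.

\begin{proposition}\label{prop:cost}
The function $\Gamma$ is finite, continuous and positively homogeneous on $H$, and its zeros lie in a proper subspace of $H$. If $z_t\to z$ in $H$ as $t\downarrow0$, then
\[
D(w+tz_t)^s/t\to\Gamma(z).
\]
\end{proposition}

\begin{proof}
Write $v=w+tz_t$. In Case III, $D(v)=W_p(\mu_v,\mu_w)$ by Proposition~\ref{prop:ident}. For small $t$, the monotone coupling moves the mass $t|z_{t,1}+\dots+z_{t,i}|$ between $a_i$ and $a_{i+1}$, and leaves the rest in place. This coupling is optimal, so $D(v)^p=t\,\Gamma(z_t)$. Since $\Gamma$ is a norm on $H$, all the claims follow.

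In Cases I and II, the feasible vectors $\alpha$, respectively $\beta$, form a polyhedron, which is nonempty by Proposition~\ref{prop:split}(a). So the minimum defining $\Gamma$ is attained. The function $\Gamma$ is positively homogeneous and subadditive, hence convex and continuous. If $\Gamma(z)=0$ in Case I, then $g(y)=y$ in \eqref{system} gives $\sum z_ia_i=0$. If $\Gamma(z)=0$ in Case II, we may take $g=\Omega$, whose degree is $k+1\le m$, and we get $\sum z_i\Omega(a_i)=0$. Each of these equations defines a proper subspace of $H$.

\emph{Upper bound in Case II.} Let $(\alpha,\beta)$ solve \eqref{system} with $\beta>0$. The law in Proposition~\ref{prop:split}(b) is obtained from $\mu_v$ by moving the mass at $a_i$ over a distance $\sqrt{t\beta_i}\,(1+o(1))$. Hence $\limsup D(v)^2/t\le\|\beta\|_{p/2}$. Apply this to a minimizer plus $\theta(\alpha^0,\beta^0)$, and let $\theta\downarrow0$. We get $\limsup D(v)^2/t\le\Gamma(z)$.

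\emph{Lower bound in Case II.} Choose random variables $X\sim\mu_v$ and $U$ such that $X+U$ has the first $m$ moments of $\mu_w$ and $(\E|U|^p)^{1/p}\le D(v)+t^2$. By the upper bound, this norm is $O(\sqrt t)$. Put
\[
t\alpha_{t,i}=\E[U\mid X=a_i],\qquad t\beta_{t,i}=\E[U^2\mid X=a_i].
\]
The vectors $\beta_t$ are bounded and nonnegative. Since $m\le p$, we have $\E|U|^j=O(t^{3/2})$ for $3\le j\le m$. Expanding $\E g(X+U)=\sum w_ig(a_i)$ and dividing by $t$ gives, for $\deg g\le m$,
\begin{equation}\label{expansion}
\sum_i\Big[z_{t,i}\,g(a_i)+v_i\alpha_{t,i}\,g'(a_i)+\tfrac12v_i\beta_{t,i}\,g''(a_i)\Big]=O(\sqrt t).
\end{equation}
Since $m\ge k$, we can choose $g$ so that $g'$ equals $1$ at one atom and $0$ at the others. This shows that $\alpha_t$ is bounded too. Every limit point of $(\alpha_t,\beta_t)$ solves \eqref{system} with $\beta\ge0$. By Jensen's inequality, $\E|U|^p\ge\sum_iv_i(t\beta_{t,i})^{p/2}$. Therefore $\liminf D(v)^2/t\ge\Gamma(z)$.

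\emph{Case I.} Proposition~\ref{prop:split}(b), applied to a minimizer $(\alpha,0)$, gives $\limsup D(v)/t\le\Gamma(z)$. With $U$ chosen as above, we now have $(\E|U|^p)^{1/p}=O(t)$. So $\alpha_t$ is bounded and $\beta_t\to0$, and by \eqref{expansion} every limit point $(\alpha,0)$ solves \eqref{system}. Since $\E|U|^p\ge\sum_iv_i|t\alpha_{t,i}|^p$, we get $\liminf D(v)/t\ge\Gamma(z)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $\widehat w^\pm$ be the empirical weights, and let $D_n=\max_\pm D^\pm(\widehat w^\pm)$. By Proposition~\ref{prop:ident},
\[
\{D_n<r\}\subset\{\pi_\mu\in\Lambda_r\}\subset\{D_n\le r\}.
\]
The vectors $\sqrt n(\widehat w^\pm-w^\pm)$ converge jointly in law to $Z^\pm$. By Skorokhod's representation and Proposition~\ref{prop:cost} with $t=n^{-1/2}$, the variable $\sqrt n\,D_n^s$ converges in law to $Y=\max_\pm\Gamma^\pm(Z^\pm)$.

Each $Z^\pm$ has a positive density on $H$. By the properties of $\Gamma$, the law of $Y$ has support $[0,\infty)$ and no atom at $0$. Hence $0<c(\chi)<\infty$, and
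\[
\Prob(Y\le x)<1-\chi\ \text{ for }x<c(\chi),\qquad
\Prob(Y<x)>1-\chi\ \text{ for }x>c(\chi).
\]
The portmanteau theorem now gives $\sqrt n\,r_n(\chi)^s\to c(\chi)$.

A quadratic penalty is in Case I for every $k\ge2$. Any other penalty has $m\ge4$, and is in Case III when $k=2$. Since $p>1$, the last assertion follows.
\end{proof}

\begin{remark}\label{rem:poisson}
For $m=\infty$, the argument of Proposition~\ref{prop:ident} applies to any laws $\mu^\pm$ that are determined by their moments. It shows that $\pi_\mu\in\Lambda_r$ if and only if $\mu\in\mathcal U_r$. For a standardized Poisson law, with atoms $a_1<a_2<\cdots$ at spacing $d$, we have
\[
d^p\,|\widehat w_1-w_1|\le W_p^p(\mu_{\widehat w},\mu_w)\le2^{p-1}\sum_i|a_i|^p\,|\widehat w_i-w_i| .
\]
The upper bound comes from leaving the common mass in place, and its mean is at most $2^{p-1}n^{-1/2}\sum_i|a_i|^p\sqrt{w_i}<\infty$. The central limit theorem and Markov's inequality give $r_n(\chi)\asymp n^{-1/(2p)}$.
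\end{remark}

\section{Proof of Theorem \ref{thm:state}}\label{app:state}

\begin{proof}
The upper bound follows from $r_n'(\chi)\le r_n(\chi)$. For the lower bound, let $\mathcal F$ be the linear span of the constant $1$ and the functions $\phi_\eps$ at the given state. Consider the map
\[
g\mapsto\big(g(a_i),g'(a_i),g''(a_i)\big)_{i\le k}\in\R^{3k}.
\]
By Lemma~\ref{lem:taylor}, a linear functional on $\R^{3k}$ that vanishes on the image of $\mathcal F$ also vanishes on the image of the polynomials of degree at most $M$. Each such polynomial therefore agrees to second order, at all the atoms, with an element of $\mathcal F$.

For $\sigma\in\{-1,1\}$, choose $g_\sigma\in\mathcal F$ that agrees in this sense with
\[
\sigma y\ \text{ in Case I},\qquad \sigma\Omega\ \text{ in Case II},\qquad \sigma\Omega-K\omega^2\ \text{ in Case III}.
\]
Here $K$ is so large that $\sigma\omega'(a_i)-2K\omega'(a_i)^2<0$ for all $i$ and $\sigma$. We claim that
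\begin{equation}\label{certificate}
g_\sigma(y)-g_\sigma(a_i)\le C\big(|y-a_i|^s+|y-a_i|^p\big)\qquad\text{for all $y$ and $i$}.
\end{equation}
Near $a_i$, this follows from smoothness in Case I and from $g_\sigma'(a_i)=0$ in Case II. In Case III, $a_i$ is a local maximum, so the left side is nonpositive near $a_i$. Away from $a_i$, it follows from $|g_\sigma(y)|\le C(1+|y|^p)$.

Let $r\le1$, and suppose that $P\in\mathcal U_r$ satisfies \eqref{approx}. By \eqref{readout}, $|\int g_\sigma\,d(P^+-\mu^+)|\le C\tau_n$. Since $s\le p$, integrating \eqref{certificate} against an optimal coupling gives $\int g_\sigma\,d(P^+-\widehat\mu_n^+)\le Cr^s$. Using both signs, we find
\[
\Big|\sum_i(\widehat w_i-w_i)\,G_i\Big|\le C(r^s+\tau_n),
\]
where $G_i=a_i$ in Case I and $G_i=\Omega(a_i)$ otherwise. The constant $C$ does not depend on $n$, $r$ or $P$.

Since $G_1\ne G_2$, the sum multiplied by $\sqrt n$ converges in law to a nondegenerate Gaussian variable. If $r^s=c/\sqrt n$ and $c$ is small, the probability of the last inequality tends to a limit below $1-\chi$. So $r_n'(\chi)^s\ge c/\sqrt n$ for large $n$.
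\end{proof}

\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}

\begin{proof}
Let $0\le r\le1$, and put $e_n=\sum_\pm|\widehat w^\pm-w^\pm|=O_{\Prob}(n^{-1/2})$. Constants below depend only on the model, the state and $\mu$. Assumption 2 implies
\[
|\psi(x)-\psi(y)|\le C\big(1+|x|^{p-1}+|y|^{p-1}\big)|x-y|.
\]
By H\"older's inequality, the functions $F=F_P$ with $P\in\mathcal U_r$ are uniformly bounded and equicontinuous. Comparing $F_P$ with $F_{\widehat\mu_n}$ along optimal couplings, and then $F_{\widehat\mu_n}$ with $F_\mu$, also gives
\begin{equation}\label{lip}
|F(\beps)-F_\mu(\beps)|\le Cr\big(h^+(\eps^+)+h^-(\eps^-)\big)+Ce_n .
\end{equation}
The closed convex hull $\mathcal K$ of these functions in $C(\mathcal E)$ is compact, and \eqref{lip} holds for all $F\in\mathcal K$.

We first identify the robust policy. Let $\bar F$ minimize $V(F)=\gamma\log\int e^{F/\gamma}$ over $\mathcal K$, and let $\bar\pi\propto e^{\bar F/\gamma}$. The first-order condition gives $\int\bar\pi\,(F-\bar F)\ge0$ on $\mathcal K$. Thus $\inf_{P\in\mathcal U_r}J(\bar\pi,P)=V(\bar F)$. For any density $\pi$,
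\[
\inf_{P\in\mathcal U_r}J(\pi,P)\le\int\pi\bar F-\gamma\int\pi\log\pi=V(\bar F)-\gamma\,\KL(\pi\,\|\,\bar\pi).
\]
So the robust policy exists, is unique, and equals $\bar\pi$. Consequently
\[
u:=\gamma\log\frac{\widehat\pi_r}{\pi_\mu}=(\bar F-F_\mu)-\big(V(\bar F)-V(F_\mu)\big).
\]
By \eqref{lip}, $|u|\le C(r+e_n)$. Then \eqref{gibbs} gives
\[
\Reg(r)=\gamma\,\KL(\widehat\pi_r\|\pi_\mu)\le\gamma\int\pi_\mu\big(e^{u/\gamma}-1\big)^2\le C(r+e_n)^2 .
\]
This proves all the upper bounds.

For the lower bound, put $\ell(y)=\int\pi_\mu F_{(\delta_y,\mu^-)}$. This function is strictly concave, so some atom $a_i$ of $\mu^+$ does not maximize it. By concavity, there are a sign $\sigma$ and a constant $c_0>0$ such that $\ell(a_i+\sigma r)\le\ell(a_i)-c_0r$ for all $r\ge0$. Let $P\in\mathcal U_r$ be obtained from $\widehat\mu_n$ by moving the mass at this atom to $a_i+\sigma r$. With $c_1=c_0w_i$, we have $\int\pi_\mu(F_P-F_\mu)\le-c_1r+Ce_n$. Hence
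\[
V(\bar F)-V(F_\mu)\le V(F_P)-V(F_\mu)=\gamma\log\int\pi_\mu\,e^{(F_P-F_\mu)/\gamma}\le-c_1r+C(r^2+e_n).
\]
Together with \eqref{lip}, this yields
\[
u(\beps)\ge c_1r-Cr\big(h^+(\eps^+)+h^-(\eps^-)\big)-C(r^2+e_n).
\]
Fix a neighborhood $O$ of $(\bar\eps,\bar\eps)$ in $\mathcal E$ on which $C(h^++h^-)\le c_1/4$. In Cases II and III we have $s>1$, so $C(r_n^2+e_n)\le c_1r_n/4$ with probability tending to one. On that event, $u\ge c_1r_n/2$ on $O$, and
\[
\int_O(\widehat\pi_{r_n}-\pi_\mu)\ge\frac{c_1r_n}{2\gamma}\int_O\pi_\mu .
\]
Pinsker's inequality gives $\Reg(r_n)\ge c\,r_n^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:center}}\label{app:center}

\begin{proof}
\emph{Upper bounds.} We have $\E|\widehat w-w|^2\le1/n$. So there is $C_\chi$ such that, for every $\mu\in\mathcal M$, the bound $|\widehat w^\pm-w^\pm|\le C_\chi n^{-1/2}$ holds on both sides with probability at least $1-\chi$. If $m\ge2k$, the empirical center suffices, because $W_p^p(\mu_v,\mu_w)\le(a_k-a_1)^p\sum_i|v_i-w_i|$.

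Let $m<2k$, and let $\mathcal W$ be the compact set of weight vectors with entries at least $\kappa$. Fix $v^0\in\mathcal W$. Proposition~\ref{prop:split}, with $w=v^0$ and $z_t=z=0$, provides a law with $2k$ distinct atoms and the same first $m$ moments as $\mu_{v^0}$. Keep its weights fixed. The map from its $2k$ locations to its first $m$ moments has a surjective derivative, because a nonzero polynomial of degree less than $m$ cannot have $2k$ zeros. By the implicit function theorem, there is a neighborhood $O$ of $v^0$ in the simplex, and there are laws $\nu_v^O$ with the first $m$ moments of $\mu_v$, such that
\[
W_p(\nu_v^O,\nu_{v'}^O)\le C|v-v'|\qquad(v,v'\in O).
\]
Cover $\mathcal W$ by finitely many such neighborhoods. Choose $\varrho>0$ so that the ball of radius $2\varrho$ around any point of $\mathcal W$ lies in one of them.

The centering rule selects a neighborhood $O$ that contains the ball of radius $\varrho$ around $\widehat w$, and returns $\nu^O_{\widehat w}$. If there is none, it returns the empirical law. When $|\widehat w-w|<\varrho$, such an $O$ exists, and any such $O$ contains $w$. The law $\nu_w^O$ then has the true first $m$ moments and lies within $C|\widehat w-w|$ of the center. By Proposition~\ref{prop:ident}, a radius of order $n^{-1/2}$ suffices.

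\emph{Lower bounds.} We use Le Cam's method with several nearby alternatives. Fix a member of the family whose weights all exceed $\kappa$, and keep its bid side fixed. Let $w$ be its ask weights, and choose $z\in H$ with $\sum z_ia_i\ne0$. Fix an integer $L>2/(1-\chi)$, and let $\mu^l$ be the pair with ask weights
\[
w^l=w+l\theta z/\sqrt n,\qquad l=0,\dots,L .
\]
These pairs belong to the family for large $n$. The relative entropy of the law of the data under $\mu^l$ with respect to its law under $\mu^0$ is at most
\[
n\sum_i\frac{(w_i^l-w_i)^2}{w_i}\le L^2\theta^2\sum_i\frac{z_i^2}{w_i}.
\]
By Pinsker's inequality, we can fix $\theta>0$ so that all the corresponding total variation distances are at most $(1-\chi)/2$.

Suppose that a centering rule attains coverage $1-\chi$ at radius $r$. Under $\mu^0$, each of the $L+1$ events $\{\pi_{\mu^l}\in\Lambda_r\}$ has probability at least $(1-\chi)/2$. Two of them, with indices $l\ne l'$, must intersect. By Proposition~\ref{prop:ident}, there are then laws $\nu,\nu'$ with $W_p(\nu,\nu')\le2r$ whose first $M$ moments are those of $\mu_{w^l}$ and $\mu_{w^{l'}}$, respectively. Comparing their means gives $r\ge cn^{-1/2}$.

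If $m\ge2k$, then $\nu=\mu_{w^l}$ and $\nu'=\mu_{w^{l'}}$. Any coupling of these laws moves mass at least $\frac12\sum_i|w_i^l-w_i^{l'}|$ between distinct atoms. Hence
\[
(2r)^p\ge\min_i(a_{i+1}-a_i)^p\,\frac{\theta\sum_i|z_i|}{2\sqrt n},
\]
and $r\ge cn^{-1/(2p)}$.

For the mean-zero subfamily with $k\ge3$, choose instead $z\in H$ with $\sum z_ia_i=0$ and $\sum z_ia_i^2\ne0$. The argument for $m\ge2k$ is unchanged. If $m<2k$, then $p\ge m\ge2$. The square roots of the second moments of $\nu$ and $\nu'$ differ by at least $cn^{-1/2}$, and by at most $W_2(\nu,\nu')\le2r$. The upper bounds pass to the subfamily, and the proof is complete.
\end{proof}

\end{appendices}

\newpage

\end{document}
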